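\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{A Short Proof of Sharp Regret Bounds for\\ Noisy Optimization of a Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the maximization of a Brownian path on $[0,1]$ from $T$ adaptive queries with Gaussian noise of variance $\sigma^2$. Wang, Tan and Scarlett determined the optimal expected cumulative and simple regret to within a factor of $(\log T)^{1.5}$. We give a short proof of their upper and lower bounds that also removes this factor: under their assumptions on $\sigma$, the two rates are $\Theta(\sigma\sqrt{T})$ and $\Theta(\sigma/\sqrt{T})$. Both bounds come from cutting the path into three independent pieces at the endpoints of a fixed interval. The upper bound analyzes interval elimination through one pathwise inequality, and the lower bound flips the sign of one Brownian bridge.
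\end{abstract}

\section{Introduction}

Brownian motion (BM) is the basic example of a random function that is continuous but nowhere differentiable. This makes it a natural test case for Bayesian optimization without smoothness. An algorithm queries a Brownian path $W$ at points $x_1,\dots,x_T\in[0,1]$, sees noisy values, and then recommends a point $x^{(T)}$. With $M=\max_{x\in[0,1]}W_x$, its \emph{simple regret} and \emph{cumulative regret} are
\begin{equation}
r_T=M-W_{x^{(T)}},\qquad R_T=\sum_{t=1}^T (M-W_{x_t}).
\end{equation}

Under mild conditions on the noise variance $\sigma^2$, Wang, Tan and Scarlett~\cite{WTS} showed that the best achievable $\E[R_T]$ is $\mathcal{O}(\sigma\sqrt T\log T)$ and $\Omega(\sigma\sqrt{T/\log T})$, and that the same bounds divided by $T$ hold for $\E[r_T]$. Their argument rests on a detailed description of the path around its maximizer. Our purpose is to prove both bounds from elementary properties of BM. The logarithms disappear along the way.

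\subsection{Related Work}

The closest work is~\cite{WTS}, and we keep its overall plan: elimination with repeated sampling for the upper bound, and a binary hypothesis test for the lower bound. Scarlett~\cite{Scarlett} used this plan for smooth Gaussian processes, drawing on Raginsky and Rakhlin~\cite{RR} for the test. Grill, Valko and Munos~\cite{GVM} treated BM without noise and bounded the expected number of near-optimal grid points. Our Lemma~\ref{lem:rise} plays the role of that bound, and is proved by the classical calculation behind the arcsine law. For smooth priors, Zheng~\cite{Zheng} recently used an expected count of near-optimal cells to obtain regret $\mathcal{O}(\sqrt T\log\log T)$ under the squared exponential kernel.

Two devices in our upper bound are known from other bandit problems. Confidence levels that relax as the sample size approaches $T$ were used by Audibert and Bubeck~\cite{AB} and by Auer and Ortner~\cite{AO}. For linear bandits, K.~Wang~\cite{KWang} removes the logarithms from phased elimination by noting that the active sets are nested, so that the first estimation failure can be charged at the scale of the current gaps. Lemma~\ref{lem:path} uses the same charging argument.

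\subsection{Contributions}

\begin{enumerate}
\item Theorem~\ref{thm:ub} gives $\E[R_T]=\mathcal{O}(\sigma\sqrt T)$ and $\E[r_T]=\mathcal{O}(\sigma/\sqrt T)$ under the hypothesis of \cite[Thm.~1]{WTS}. The algorithm attaining these rates is a simplified variant of the one in~\cite{WTS}.
\item Theorem~\ref{thm:lb} gives matching lower bounds for every algorithm under the hypothesis of \cite[Thm.~2]{WTS}.
\item The proofs use no lemma from \cite{WTS} or \cite{GVM}. They need only textbook properties of BM, listed in Section~\ref{sec:setup} and the Appendix, and one standard testing inequality.
\end{enumerate}
We know of no earlier proof of either bound without logarithmic factors.

\subsection{Discussion of Existing Approaches}

The analyses in \cite{WTS,GVM} cut the path at its maximizer. This point is random, and the two sides are Brownian meanders, whose distributions must then be estimated. We cut only at deterministic points, so every piece is an ordinary BM. We then sum over the possible intervals.

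The upper bound in~\cite{WTS} conditions on an event that controls all dyadic intervals at once, which puts a factor $\sqrt{\log T}$ in every confidence width. We use no such event. The estimation error on an interval depends on the path only through its increments \emph{inside} that interval, whereas a necessary condition for the interval to matter depends only on the increments \emph{outside} it. The two probabilities therefore multiply.

The lower bound in~\cite{WTS} compares two translates of the whole path. This requires showing that the maximizer avoids the boundary, separating two near-optimal sets through the running extrema of meanders, and proving a modulus of continuity. The last step costs a factor $\sqrt{\log T}$. We change the path on one short interval only, and both the closeness and the separation of the two paths can be read off from the definition.

\subsection{Paper Organization}

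Section~\ref{sec:setup} fixes the model and notation. Sections~\ref{sec:ub} and~\ref{sec:lb} prove the upper and lower bounds, and Section~\ref{sec:concl} concludes. The three short Brownian estimates that they use are proved in Section~\ref{sec:proofs}.

\section{Problem Setup}\label{sec:setup}

Let $W$ be a standard BM on $[0,1]$. The query $x_t\in[0,1]$ returns $y_t=W_{x_t}+z_t$, where the $z_t$ are i.i.d.\ $\mathcal{N}(0,\sigma^2)$ and independent of $W$. An algorithm knows $T\ge1$ and $\sigma>0$. It chooses each $x_t$, and finally $x^{(T)}$, as a measurable function of the earlier observations and of independent randomness. If $x^{(T)}=x_t$ for a uniformly random index $t\in\{1,\dots,T\}$, then
\begin{equation}\label{eq:convert}
\E[r_T]=\E[R_T]/T .
\end{equation}
It is therefore enough to bound the cumulative regret from above and the simple regret from below.

We write $\|\cdot\|$ for the supremum norm, $Z$ for a standard normal variable independent of $W$, and $C$ for an absolute constant whose value may change between occurrences. Let $\cP_m$ be the set of the $m$ \emph{cells} $[k/m,(k+1)/m]$, $0\le k<m$. A cell $I=[a,b]$ cuts the path into a left, an inner and a right piece,
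\begin{equation}\label{eq:pieces}
(W_{a-s}-W_a)_{0\le s\le a},\qquad (W_{a+s}-W_a)_{0\le s\le b-a},\qquad (W_{b+s}-W_b)_{0\le s\le 1-b}.
\end{equation}
By independence and symmetry of increments, these are three independent BMs. The \emph{outer rise} of $I$ is the highest value reached by the left or the right piece:
\begin{equation}
G_I=\max\Big\{\max_{x\in[0,a]}W_x-W_a,\ \max_{x\in[b,1]}W_x-W_b\Big\}\ \ge 0.
\end{equation}
In particular, $G_I$ is independent of the inner piece.

\section{Upper Bounds}\label{sec:ub}

In this section we analyze an algorithm that repeatedly discards poor cells and halves the others.

\begin{theorem}\label{thm:ub}
For all $T\ge1$ and $\sigma>0$, there is an algorithm with
\begin{equation}\label{eq:ub}
T\,\E[r_T]=\E[R_T]\le C\big(\sigma\sqrt T+\log^3(2+T/\sigma^2)\big).
\end{equation}
In particular, if $\sigma^2\ge\tilde c/T^{1-\zeta}$ for constants $\tilde c,\zeta>0$, then $\E[R_T]=\mathcal{O}(\sigma\sqrt T)$ and $\E[r_T]=\mathcal{O}(\sigma/\sqrt T)$.
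\end{theorem}

If $\sigma^2\ge T$, always choosing $x=0$ gives $\E[R_T]=T\,\E|Z|\le\sigma\sqrt T$ by Fact~\ref{f:max}. For the rest of the section, assume $\sigma^2<T$.

\subsection{Description of the Algorithm}

Let $H=\lceil\log_2(T/\sigma^2)\rceil$, so that
\begin{equation}\label{eq:H}
T\le\sigma^22^H<2T .
\end{equation}
For epoch $h=0,\dots,H$, define a sample size, a confidence width and a gap bound by
\begin{equation}\label{eq:param}
n_h=\lceil\sigma^22^h\rceil,\qquad \eps_h=(H-h+1)\,2^{-h/2},\qquad d_h=4\sqrt2\,(H-h+2)\,2^{-h/2}.
\end{equation}
Note that $d_{h+1}=4\eps_h$.

\begin{algorithm}[ht]
\caption{Interval elimination}\label{alg}
\begin{algorithmic}[1]
\State Set $\cA_0=\{[0,1]\}$.
\For{$h=0,\dots,H$, leaving the loop as soon as $T$ queries have been made,}
\State For each $I\in\cA_h$, query its left endpoint $n_h$ times and let $Y_I$ be the average of these $n_h$ values.
\State Let $\cA_{h+1}$ consist of both halves of every $I\in\cA_h$ with $Y_I\ge\max_{J\in\cA_h}Y_J-2\eps_h$.
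\EndFor
\State Return $x^{(T)}=x_t$ for a uniformly random $t\in\{1,\dots,T\}$.
\end{algorithmic}
\end{algorithm}

The active set $\cA_h\subseteq\cP_{2^h}$ is never empty, and $n_H\ge T$. Hence Algorithm~\ref{alg} makes exactly $T$ queries.

\subsection{Auxiliary Lemmas}

The first lemma shows that few cells have a small outer rise. Its second part will be used for the lower bound.

\begin{lemma}\label{lem:rise}
For all $m\ge1$ and $u>0$,
\begin{equation}
\sum_{I\in\cP_m}\PP[G_I\le u]\le 2+2mu^2 .
\end{equation}
If $u\le1$, then also $\PP[G_I\le u]\ge u^2/5$ for every $I\in\cP_m$.
\end{lemma}

For the analysis we draw the noise in advance. Every cell $I=[a,b]\in\cP_{2^h}$ with $h\le H$ receives its own $n_h$ independent noise variables, to be used if it becomes active. This does not change the law of the run. Now $Y_I=W_a+\xi_I$ is defined for every such cell, where $\xi_I$ is a centered normal variable, independent of $W$, with variance $\sigma^2/n_h\le2^{-h}$. The sets $\cA_0,\dots,\cA_H$ are then all defined, even if the budget runs out earlier.

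\begin{definition}
A cell $I\in\cP_{2^h}$ is \emph{bad} if $\max_{x\in I}|Y_I-W_x|>\eps_h$.
\end{definition}

\begin{lemma}\label{lem:bad}
For $h\le H$ and $I\in\cP_{2^h}$, the event that $I$ is bad is independent of $G_I$ and has probability at most $Cn_h/T$.
\end{lemma}

Lemmas~\ref{lem:rise} and~\ref{lem:bad} are proved in Section~\ref{sec:proofs}. The next lemma is deterministic.

\begin{lemma}\label{lem:path}
Let $\rho=M-\min_xW_x$. For every realization of the path and the noise,
\begin{equation}\label{eq:path}
R_T\le T\rho\,\one\{\rho>d_0\}+\sum_{h=0}^H d_h\sum_{I\in\cP_{2^h}}\one\{G_I\le d_h\}\big(n_h+T\,\one\{I\text{ is bad}\}\big).
\end{equation}
\end{lemma}

\begin{proof}
Since $R_T\le T\rho$, we may assume $\rho\le d_0$. Fix a maximizer $x^*$ of $W$. Let $\tau$ be the first $h\le H$ for which $\cA_h$ contains a bad cell, with $\tau=H$ if there is none. We claim that for every $h\le\tau$,
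\begin{equation}\label{eq:inv}
\text{some cell of $\cA_h$ contains $x^*$, and $W\ge M-d_h$ on every cell of $\cA_h$.}
\end{equation}
This holds for $h=0$. Suppose it holds for some $h<\tau$. No cell of $\cA_h$ is bad, so $Y_J\le M+\eps_h$ for all $J\in\cA_h$, while an active cell containing $x^*$ has average at least $M-\eps_h$. That cell is therefore kept. Moreover, every kept cell $I$ has $Y_I\ge M-3\eps_h$, so $W\ge M-4\eps_h=M-d_{h+1}$ on $I$. This proves \eqref{eq:inv}.

For $h\le\tau$, each $I=[a,b]\in\cA_h$ thus has $G_I\le M-\min\{W_a,W_b\}\le d_h$, and its queries cost at most $n_hd_h$ in total. The terms with $n_h$ in \eqref{eq:path} pay for these epochs.

If $\tau<H$, all later queries lie in cells of $\cA_\tau$, so by \eqref{eq:inv} they cost at most $Td_\tau$ in total. In this case $\cA_\tau$ contains a bad cell $I$. It has $G_I\le d_\tau$, so it contributes a further $Td_\tau$ to \eqref{eq:path}.
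\end{proof}

\subsection{Completion of the Proof of Theorem~\ref{thm:ub}}

We take expectations in \eqref{eq:path}. Since $d_0\ge H$ and $\rho\le2\|W\|$, Fact~\ref{f:max} and \eqref{eq:H} bound the mean of the first term by $Te^{-H}\E[\rho e^{\rho}]\le CT2^{-H}\le C\sigma^2$. Hence
\begin{align}
\E[R_T]&\le C\sigma^2+C\sum_{h=0}^H d_h\,n_h\,(1+2^hd_h^2)\label{eq:u1}\\
&\le C\sigma^2+C\sum_{h=0}^H(H-h+2)^3\big(\sigma^22^{h/2}+2^{-h/2}\big)\label{eq:u2}\\
&\le C\sigma^22^{H/2}+C(H+2)^3,\label{eq:u3}
\end{align}
where:
\begin{itemize}
\item \eqref{eq:u1} uses Lemma~\ref{lem:bad} for each cell, and then Lemma~\ref{lem:rise} with $m=2^h$ and $u=d_h$;
\item \eqref{eq:u2} substitutes \eqref{eq:param} and uses $n_h\le\sigma^22^h+1$;
\item \eqref{eq:u3} uses the convergence of $\sum_{j\ge0}(j+2)^32^{-j/2}$, with $j=H-h$, and of $\sum_{h\ge0}2^{-h/2}$.
\end{itemize}
By \eqref{eq:H}, we have $\sigma^22^{H/2}\le\sigma\sqrt{2T}$ and $H+2\le C\log(2+T/\sigma^2)$. Together with \eqref{eq:convert}, this proves \eqref{eq:ub}. If $\sigma^2\ge\tilde c/T^{1-\zeta}$, then $T/\sigma^2\le T^2/\tilde c$ and $\sigma\sqrt T\ge\sqrt{\tilde c}\,T^{\zeta/2}$, so the logarithmic term in \eqref{eq:ub} is $\mathcal{O}(\sigma\sqrt T)$. \qed

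\section{Lower Bounds}\label{sec:lb}

In this section we show that no algorithm does better. The reason is that $T$ queries cannot reliably reveal the sign of a fluctuation of size $\sigma/\sqrt T$.

\begin{theorem}\label{thm:lb}
There is an absolute constant $c>0$ such that, for all $T\ge1$ and $\sigma>0$, every algorithm satisfies
\begin{equation}
\E[r_T]\ge c\min\{1,\sigma/\sqrt T\},\qquad \E[R_T]\ge c\min\{T,\sigma\sqrt T\}.
\end{equation}
In particular, if $\sigma^2\le\tilde c'\,T^{1-\zeta'}$ for constants $\tilde c',\zeta'>0$, then $\E[r_T]=\Omega(\sigma/\sqrt T)$ and $\E[R_T]=\Omega(\sigma\sqrt T)$.
\end{theorem}

\subsection{Reduction to Binary Hypothesis Testing}

Fix an algorithm, and let
\begin{equation}
m=\lceil T/\sigma^2\rceil,\qquad \eps=m^{-1/2}\le1 .
\end{equation}
For $I=[a,b]\in\cP_m$, write
\begin{equation}
W=L^I+B^I,
\end{equation}
where $L^I$ agrees with $W$ outside $(a,b)$ and is affine on $[a,b]$. Thus $B^I$ is a Brownian bridge on $I$ and vanishes elsewhere. The function $L^I$ is determined by $W_b-W_a$ and the two outer pieces in \eqref{eq:pieces}. By Fact~\ref{f:bridge}, $B^I$ is therefore independent of $L^I$, and
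\begin{equation}\label{eq:flip}
(L^I,B^I)\ \text{ and }\ (L^I,-B^I)\ \text{ have the same law.}
\end{equation}
Our two hypotheses are $L^I+B^I$ and $L^I-B^I$.

\subsection{Auxiliary Lemmas}

On the following event the bridge is small, but it still decides where the near-optimal points are.

\begin{definition}
For $I=[a,b]\in\cP_m$, let $\cT_I$ be the event that
\begin{equation}\label{eq:event}
G_I\le\eps,\qquad |W_b-W_a|\le\eps,\qquad \max B^I\in[3\eps,4\eps],\qquad \max(-B^I)\in[3\eps,4\eps].
\end{equation}
\end{definition}

The first two conditions involve only $L^I$, so $\cT_I$ is unchanged when $B^I$ is replaced by $-B^I$.

\begin{lemma}\label{lem:prob}
There is an absolute constant $p>0$ such that $\PP[\cT_I]\ge p/m$ for all $I\in\cP_m$.
\end{lemma}

This is proved in Section~\ref{sec:proofs}. The next two lemmas show that on $\cT_I$ a good recommendation must be a point where the bridge is positive, and that the algorithm misses such points with constant probability.

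\begin{lemma}\label{lem:sep}
On $\cT_I$, every $x\in[0,1]$ with $B^I(x)\le0$ satisfies $M-W_x\ge\eps$. The events $\cT_I$, $I\in\cP_m$, are disjoint.
\end{lemma}

\begin{proof}
Let $w=\min\{W_a,W_b\}$. The first two conditions in \eqref{eq:event} give $L^I\le w+2\eps$ on all of $[0,1]$. Since $L^I\ge w$ on $I$, the third gives $M\ge w+3\eps$. Hence $B^I(x)\le0$ implies $W_x\le L^I(x)\le M-\eps$. In particular, on $\cT_I$ every maximizer of $W$ lies in the interior of $I$, which can hold for at most one cell.
\end{proof}

\begin{lemma}\label{lem:test}
For all $I\in\cP_m$, we have $\PP\big[\cT_I\cap\{B^I(x^{(T)})\le0\}\big]\ge\frac14e^{-32}\,\PP[\cT_I]$.
\end{lemma}

\begin{proof}
For a fixed continuous objective $f$, let $P_f$ be the law of $(x_1,y_1,\dots,x_T,y_T,x^{(T)})$. Take continuous functions $\ell$ and $\beta$ with $\|\beta\|\le4\eps$. The conditional laws of $x_t$ and $x^{(T)}$ given the past do not depend on $f$, and that of $y_t$ is $\mathcal{N}(f(x_t),\sigma^2)$. The chain rule for relative entropy therefore gives
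\begin{equation}
D(P_{\ell+\beta}\,\|\,P_{\ell-\beta})=\sum_{t=1}^T\E_{\ell+\beta}\bigg[\frac{(2\beta(x_t))^2}{2\sigma^2}\bigg]\le\frac{32\,T\eps^2}{\sigma^2}\le32 .
\end{equation}
The Bretagnolle--Huber inequality \cite[Thm.~14.2]{LS} states that $P[A]+Q[A^c]\ge\frac12e^{-D(P\|Q)}$ for any probability measures $P,Q$ and any event $A$. Define $q(\ell,\beta)=P_{\ell+\beta}[\beta(x^{(T)})\le0]$. Taking $A=\{\beta(x^{(T)})\le0\}$, we get
\begin{equation}\label{eq:BH}
q(\ell,\beta)+q(\ell,-\beta)\ge P_{\ell+\beta}[A]+P_{\ell-\beta}[A^c]\ge\tfrac12e^{-32}.
\end{equation}
Conditioning on $W$, and then using \eqref{eq:flip} and the symmetry of $\cT_I$, we obtain
\begin{equation}
\PP\big[\cT_I\cap\{B^I(x^{(T)})\le0\}\big]=\E\big[\one_{\cT_I}\,q(L^I,B^I)\big]=\tfrac12\,\E\Big[\one_{\cT_I}\big(q(L^I,B^I)+q(L^I,-B^I)\big)\Big].
\end{equation}
Since $\|B^I\|\le4\eps$ on $\cT_I$, the claim follows from \eqref{eq:BH}.
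\end{proof}

\subsection{Completion of the Proof of Theorem~\ref{thm:lb}}

Applying Lemmas~\ref{lem:sep}, \ref{lem:test} and~\ref{lem:prob} in this order gives
\begin{equation}
\E[r_T]\ \ge\ \eps\sum_{I\in\cP_m}\PP\big[\cT_I\cap\{B^I(x^{(T)})\le0\}\big]\ \ge\ \frac{e^{-32}}4\,\eps\sum_{I\in\cP_m}\PP[\cT_I]\ \ge\ \frac{p\,e^{-32}}{4}\,\eps .
\end{equation}
As $m\le2\max\{1,T/\sigma^2\}$, we have $\eps\ge\min\{1,\sigma/\sqrt T\}/\sqrt2$, which proves the bound on $\E[r_T]$. For $\E[R_T]$, replace the algorithm's recommendation by a uniformly chosen query and use \eqref{eq:convert}. Finally, $\sigma^2\le\tilde c'\,T^{1-\zeta'}$ implies $\sigma/\sqrt T\le\sqrt{\tilde c'}$, which gives the last assertion. \qed

\section{Conclusion}\label{sec:concl}

Under the noise assumptions of~\cite{WTS}, and in particular for every fixed $\sigma>0$, the optimal expected cumulative regret for a BM is $\Theta(\sigma\sqrt T)$ and the optimal expected simple regret is $\Theta(\sigma/\sqrt T)$. We have not tried to optimize the constants, and they are far apart. We also leave open the exact order for noise so small that the logarithmic term in \eqref{eq:ub} dominates, a regime that those assumptions exclude.

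\section{Proofs of Auxiliary Lemmas}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:rise} (Distribution of the Outer Rise)}

For $I=[a,b]$, the independence of the outer pieces and Fact~\ref{f:max} give
\begin{equation}\label{eq:product}
\PP[G_I\le u]=\PP\big[\sqrt a\,|Z|\le u\big]\;\PP\big[\sqrt{1-b}\,|Z|\le u\big].
\end{equation}
If $u\le1$, each factor is at least $\PP[|Z|\le u]\ge u\sqrt{2/(\pi e)}$, so the product is at least $u^2/5$.

For the sum, we bound \eqref{eq:product} by $1$ for the first and last cells, and use $\PP[|Z|\le v]\le v\sqrt{2/\pi}$ for the others:
\begin{equation}
\sum_{I\in\cP_m}\PP[G_I\le u]\le2+\frac{2mu^2}{\pi}\sum_{k=1}^{m-2}\frac1{\sqrt{k(m-1-k)}} .
\end{equation}
The last sum is empty if $m\le2$. Otherwise the function $s\mapsto(s(m-1-s))^{-1/2}$ is convex on $(0,m-1)$, so its value at $k$ is at most its integral over $[k-\frac12,k+\frac12]$. The sum is then at most the integral over $(0,m-1)$, which equals $\pi$. \qed

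\subsection{Proof of Lemma~\ref{lem:bad} (Probability of a Bad Cell)}

For $x\in I=[a,b]$ we have $Y_I-W_x=\xi_I-(W_x-W_a)$. Whether $I$ is bad thus depends only on $\xi_I$ and the inner piece, and this pair is independent of $G_I$. By Brownian scaling, $2^{h/2}\max_{x\in I}|Y_I-W_x|$ is stochastically dominated by $|Z|+\|W\|$. Markov's inequality, Fact~\ref{f:max} and \eqref{eq:H} now give
\begin{equation}
\PP[I\text{ is bad}]\le e^{-(H-h+1)}\,\E\big[e^{|Z|+\|W\|}\big]\le C2^{h-H}\le C\,\frac{\sigma^22^h}{T}\le C\,\frac{n_h}T ,
\end{equation}
as claimed. \qed

\subsection{Proof of Lemma~\ref{lem:prob} (Probability of Event $\cT_I$)}

For $I=[a,b]$, the rescaled inner piece $U_s=(W_{a+s/m}-W_a)/\eps$, $0\le s\le1$, is a standard BM independent of $G_I$. It satisfies $W_b-W_a=\eps U_1$ and $B^I(a+s/m)=\eps(U_s-sU_1)$.

Let $\varphi(s)=\frac72\sin(2\pi s)$. If $\|U-\varphi\|\le\frac14$, then $|U_1|\le\frac14$ and $|U_s-sU_1-\varphi(s)|\le\frac12$ for all $s$, so the last three conditions in \eqref{eq:event} hold. The number $p_0=\PP[\|U-\varphi\|\le\frac14]$ is an absolute constant, and it is positive by Fact~\ref{f:support}. By independence and Lemma~\ref{lem:rise},
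\begin{equation}
\PP[\cT_I]\ge p_0\,\PP[G_I\le\eps]\ge\frac{p_0\,\eps^2}{5}=\frac{p_0}{5m},
\end{equation}
so we may take $p=p_0/5$. \qed

\appendix[Standard Results on Brownian Motion]

The following facts hold for a standard BM $W$. See \cite[Secs.~2.8 and~5.6]{KS} for the first two and \cite[Sec.~I.6]{Bass} for the third.

\begin{fact}[Reflection principle]\label{f:max}
The variable $\max_{0\le x\le s}W_x$ has the law of $\sqrt s\,|Z|$. Consequently $\|W\|\le\max W+\max(-W)$ satisfies $\E[e^{\lambda\|W\|}]<\infty$ for every $\lambda>0$.
\end{fact}

\begin{fact}[Brownian bridge]\label{f:bridge}
For $s>0$, the process $(W_x-\frac xsW_s)_{0\le x\le s}$ is centered Gaussian and independent of $W_s$.
\end{fact}

\begin{fact}[Full support]\label{f:support}
If $\varphi$ is continuous on $[0,1]$ and $\varphi(0)=0$, then $\PP[\|W-\varphi\|\le\eta]>0$ for every $\eta>0$.
\end{fact}

\begin{thebibliography}{11}

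\bibitem{WTS}
Z.~Wang, V.~Y.~F. Tan, and J.~Scarlett, ``Tight regret bounds for noisy optimization of a Brownian motion,'' arXiv:2001.09327, 2020.

\bibitem{Scarlett}
J.~Scarlett, ``Tight regret bounds for Bayesian optimization in one dimension,'' in \emph{Proc. Int. Conf. Mach. Learn.}, 2018, pp. 4500--4508.

\bibitem{RR}
M.~Raginsky and A.~Rakhlin, ``Information-based complexity, feedback and dynamics in convex programming,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~10, pp. 7036--7056, 2011.

\bibitem{GVM}
J.-B. Grill, M.~Valko, and R.~Munos, ``Optimistic optimization of a Brownian,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2018, pp. 3005--3014.

\bibitem{Zheng}
Y.~Zheng, ``Posterior-width UCB: Nearly tight Bayesian cumulative regret bound via sharp exploration coefficients,'' arXiv:2612.11358, 2026.

\bibitem{AB}
J.-Y. Audibert and S.~Bubeck, ``Minimax policies for adversarial and stochastic bandits,'' in \emph{Proc. Conf. Learn. Theory}, 2009, pp. 217--226.

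\bibitem{AO}
P.~Auer and R.~Ortner, ``UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem,'' \emph{Period. Math. Hungar.}, vol.~61, pp. 55--65, 2010.

\bibitem{KWang}
K.~Wang, ``Arm elimination is optimal for linear bandits,'' arXiv:2612.23457, 2026.

\bibitem{LS}
T.~Lattimore and C.~Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem{KS}
I.~Karatzas and S.~E. Shreve, \emph{Brownian Motion and Stochastic Calculus}, 2nd~ed. Springer, 1991.

\bibitem{Bass}
R.~F. Bass, \emph{Probabilistic Techniques in Analysis}. Springer, 1995.

\end{thebibliography}

\end{document}
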